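# An Almost Linear Time Approximation Scheme for the Dual of Minimum Cost Network Flow with Quasiconvex Node Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integer dual of the minimum cost network flow problem with convex arc costs and nonconvex node costs. The known cut-based algorithm uses a graph that grows with the range $U$ of the variables. We show that this growth is unnecessary for approximation when the nonconvex costs are nonnegative and quasiconvex with known minimizers, as fixed charges, sparsity penalties and truncated losses are. If the convex costs are also nonnegative, a solution within a factor $1+\varepsilon$ of the global optimum is obtained from $O(\varepsilon^{-4}\log^2(U/\varepsilon))$ convex problems on the original graph. This number does not depend on the size of the graph or of the costs. With two more logarithmic factors, the convex costs may have any sign and the error is at most $\varepsilon$ times the nonconvex part of the optimal cost. For $n$ variables, $m$ constraints and integer costs bounded by $C$, the expected running time is $(n+m)^{1+o(1)}$ times a polynomial in $1/\varepsilon$, $\log U$ and $\log C$. The reduction is a deterministic reweighting procedure. It remains valid when the convex part of the objective is replaced by any submodular function.

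**Key Words.** Nonconvex integer programming, Approximation scheme, Submodularity, Iterative reweighting, Minimum cut, Network flow.

## 1. Introduction.

The subject of this paper is the problem

$$
\text{(Dual)}\qquad
\begin{array}{ll}
\text{Min} & \displaystyle\sum_{(i,j)\in A} e_{ij}(x_i-x_j)+\sum_{j=1}^n v_j(x_j)+\sum_{j=1}^n w_j(x_j)\\[2mm]
\text{subject to} & x_i-x_j\le c_{ij}\quad\text{for } (i,j)\in A,\\
& 0\le x_j\le u_j,\quad x_j \text{ integer},\quad j=1,\dots,n.
\end{array}
$$

The functions $e_{ij}$ and $v_j$ are convex, and the functions $w_j$ need not be. This is the problem of Ahuja, Hochbaum and Orlin [AHO1], after shifting the lower bounds to zero and minimizing out the third variable of each constraint. We write $m=|A|$ and $U=\max_j u_j$. Without the $w_j$ the problem is called (Convex Dual). If in addition the costs are piecewise linear, it is the linear programming dual of a minimum cost flow problem.

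In [AHO1], (Convex Dual) is solved with $O(\log U)$ minimum cuts in graphs whose size is independent of $U$. A nonconvex instance instead requires a graph with $O(nU)$ nodes and $O(mU^2)$ arcs. We ask how much of this difference is really caused by nonconvexity.

Many nonconvex costs in applications are *quasiconvex*: they are nonincreasing up to some point $a_j$ and nondecreasing after it. In project scheduling, a fixed penalty is paid when an event misses its time window. In sparse estimation, a charge is paid for each nonzero variable. In image restoration and robust regression, a bounded loss such as $\min\{(x_j-a_j)^2,b_j\}$ limits the influence of outliers. Such costs create local minima, and replacing them by their convex envelopes can lose a factor of order $U$. We show that a polylogarithmic number of suitably chosen convex problems nevertheless suffices to approach the global optimum.

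1.1. *Prior Research.* Ishikawa [I] gave a graph construction like that of [AHO1] for Markov random fields with convex priors. Both constructions are exact for arbitrary $w_j$, and both are pseudopolynomial. The discretization methods of Bach [Ba] and of Axelrod et al. [ALS] apply to general submodular functions. Their running times are also polynomial in the number of values of a variable.

A second approach applies when the nonconvexity consists of $K$ fixed charges. The optimal convex cost is then, after complementing some of the decisions, a submodular function of the set of charges paid. This fact underlies the transshipment algorithm of Hoppe and Tardos [HT]. It was used by Atamtürk and Gómez [AG] for quadratic objectives and by Han and Gómez [HG] for convex submodular objectives. Together with the standard rounding of monotone functions to step functions (see, e.g., [HKM]), it already gives a fully polynomial approximation scheme for quasiconvex costs.

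However, each evaluation of that set function is an entire convex problem. The weakly polynomial algorithm of Lee et al. [LSW] uses about $K^2$ evaluations, and the additive approximation of [ALS] uses about $K/\varepsilon^2$. When every variable has a nonconvex cost, $K\ge n$, so this route takes at least quadratic time even with a linear time convex solver. We know of no earlier approximation scheme for the problem on general graphs that is both subquadratic in the size of the graph and polylogarithmic in $U$.

In practice such problems are often attacked by a short sequence of reweighted convex problems, as in the method of Candès et al. [CWB]. The general guarantees for these methods concern convergence to critical points [ODBP]. Our algorithm is also a reweighting method, but its weights are computed from a whole chain of solutions, and its guarantee is global.

For (Convex Dual) there are, besides [AHO1], the algorithm of [AHO2] and faster methods for special arc costs [H], [DS]. Minimum cost flow is solvable in almost linear time by the algorithm of Chen et al. [CKL], and a recent preprint [NL] announces near-linear time.

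1.2. *The Main Contributions.* The reduction uses only the lattice structure of (Dual). Let $X$ be a nonempty subset of $\{0,\dots,U\}^n$ that is closed under componentwise minimum $\wedge$ and maximum $\vee$. Let $F$ be *submodular* on $X$, that is, $F(\mathbf x\wedge\mathbf y)+F(\mathbf x\vee\mathbf y)\le F(\mathbf x)+F(\mathbf y)$. Consider

$$
\text{(P)}\qquad \min_{\mathbf x\in X}\ f(\mathbf x)=F(\mathbf x)+W(\mathbf x),\qquad W(\mathbf x)=\sum_{j=1}^n w_j(x_j).
$$

(Dual) has this form, with $F$ the sum of its convex terms. A *convex call* takes convex piecewise linear functions $\varphi_j$. It returns the componentwise least minimizer of $F(\mathbf x)+\sum_j\varphi_j(x_j)$ over $X$, together with its value.

We say that $w_j$ is *split* if it is given as $w_j^++w_j^-$, where $w_j^+$ is nondecreasing and $w_j^-$ is nonincreasing. Both parts must take values in $\{0,\dots,C\}$ and be available through evaluation oracles. A quasiconvex function with values in this range and a known minimizer $a_j$ is split, by

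$$
w_j^+(y)=w_j(\max\{y,a_j\}),\qquad w_j^-(y)=w_j(\min\{y,a_j\})-w_j(a_j).
$$

Let $f^*$ and $F_{\min}$ be the minima of $f$ and $F$ on $X$. For split costs and $0<\varepsilon\le1$ we prove the following.

1. With $O(\varepsilon^{-4}\log^2(U/\varepsilon))$ convex calls one finds $\mathbf x\in X$ such that $f(\mathbf x)-f^*\le\varepsilon(f^*-F_{\min})$. If $F\ge0$, this is a $(1+\varepsilon)$-approximation.

2. With $O(\varepsilon^{-4}\log^2(U/\varepsilon)\log^2(nC))$ convex calls one finds $\mathbf x\in X$ such that
$$f(\mathbf x)\le F(\mathbf z)+(1+\varepsilon)W(\mathbf z)\qquad\text{for all }\mathbf z\in X.$$
No error is charged to $F$, whatever its sign or magnitude.

3. For (Dual), both guarantees are attained in expected time $(n+m)^{1+o(1)}\operatorname{poly}(1/\varepsilon,\log U,\log C)$. They are also attained deterministically with polylogarithmically many minimum cuts, for fixed $\varepsilon$, in graphs whose size is independent of $U$.

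The results are approximate, and in the oracle model they have to be, since an exact solution can require $U$ evaluations. We also give evidence that a relative guarantee in almost linear time does not extend to costs with two valleys. It would yield a $\nu^{2+o(1)}$ time algorithm for the diameter of a directed graph with $\nu$ nodes and polynomially bounded integer lengths.

Section 2 constructs a chain of convex problems for step costs and assigns a *load* to each step. Section 3 compares the solutions in this chain with those of a nonconvex problem in which the loads serve as the fixed charges. Section 4 adjusts the weights until the loads nearly equal the true charges, and proves the first two results. Section 5 applies them to (Dual), and Section 6 proves the two limitations.

1.3. *Notation.* Vectors are set in boldface and compared componentwise. For numbers $b_k$ and a set $S$ of indices, $b(S)=\sum_{k\in S}b_k$. Logarithms are to base 2, and we assume $U,C\ge2$. Instances of (Dual) are assumed feasible, with integer data. Their convex functions take integer values of absolute value at most $C$. An oracle evaluation counts as one operation.

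## 2. A Chain of Convex Problems.

Until Section 4.3 the nonconvex cost is a sum of fixed charges, which we call steps.

2.1. *Steps and Slopes.* A *step* $k$ consists of a rational charge $b_k>0$ and a function $d_k$ of one of the two forms

$$
d_k(\mathbf x)=\max\{0,x_j-a\}\quad\text{(upper step)},\qquad
d_k(\mathbf x)=\max\{0,a-x_j\}\quad\text{(lower step)},
$$

where $a\in\{0,\dots,U\}$. A variable may carry several steps. Let $S(\mathbf x)=\{k:d_k(\mathbf x)>0\}$ be the set of steps *violated* by $\mathbf x$. A violated step has $1\le d_k(\mathbf x)\le U$. The problem is

$$
\text{(Step)}\qquad \min_{\mathbf x\in X}\ F(\mathbf x)+b(S(\mathbf x)).
$$

For a vector $\boldsymbol\lambda$ of positive *slopes*, let

$$
\Phi(\boldsymbol\lambda)=\min_{\mathbf x\in X}\Big\{F(\mathbf x)+\sum_k\lambda_kd_k(\mathbf x)\Big\}.
$$

This objective is submodular, so its minimizers are closed under $\wedge$. Let $\mathbf x(\boldsymbol\lambda)$ be the least one. It is found by one convex call. Using $\mathbf x(\boldsymbol\lambda')$ as a candidate for $\Phi(\boldsymbol\lambda)$ gives

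$$
\Phi(\boldsymbol\lambda')-\Phi(\boldsymbol\lambda)\ \ge\ \sum_k(\lambda'_k-\lambda_k)\,d_k(\mathbf x(\boldsymbol\lambda')).\tag{2.1}
$$

The next lemma is a case of the monotonicity theorem of Topkis [T].

LEMMA 2.1. *If $\lambda'_k\le\lambda_k$ for all upper steps and $\lambda'_k\ge\lambda_k$ for all lower steps, then $\mathbf x(\boldsymbol\lambda)\le\mathbf x(\boldsymbol\lambda')$.*

PROOF. Let $G,G'$ be the two objectives and $\mathbf x,\mathbf x'$ their least minimizers. By submodularity and the optimality of $\mathbf x'$,
$$G'(\mathbf x\wedge\mathbf x')\le G'(\mathbf x)+G'(\mathbf x')-G'(\mathbf x\vee\mathbf x')\le G'(\mathbf x).$$
The function $G-G'$ is nondecreasing, so $G(\mathbf x\wedge\mathbf x')\le G(\mathbf x)$ as well. Since $\mathbf x$ is the least minimizer of $G$, we get $\mathbf x\le\mathbf x'$. □

2.2. *Levels, Heights and Loads.* The construction has two integer parameters, $s\ge2$ and $J\ge1$. Put

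$$
q=1+\frac1s,\qquad L=s\lceil\log((s+1)U)\rceil,\qquad N=JL,\qquad \tau_k=q^4b_k.
$$

Since $q^s\ge2$, we have $q^L\ge(s+1)U$.

Each step has an integer *height* $\theta_k$, which the algorithm will adjust. Its slope at the integer *level* $h$ is

$$
\lambda_k^h=\tau_k\,q^{\theta_k-h}\quad\text{(upper)},\qquad
\lambda_k^h=\tau_k\,q^{h-\theta_k}\quad\text{(lower)}.
$$

For every integer $t$, summing a geometric series gives

$$
\frac1s\sum_{h>t}\lambda_k^h=\lambda_k^t\quad\text{(upper)},\qquad
\frac1s\sum_{h<t}\lambda_k^h=\lambda_k^t\quad\text{(lower)}.\tag{2.2}
$$

For $1\le h\le N$ let $\mathbf x^h=\mathbf x(\boldsymbol\lambda^h)$ and $d_k^h=d_k(\mathbf x^h)$. By Lemma 2.1 these solutions form a chain, $\mathbf x^1\le\dots\le\mathbf x^N$. At the remaining levels we solve nothing and set

$$
\begin{array}{lll}
d_k^h=0\ \text{ for } h<1, & d_k^h=U\ \text{ for } h>N & \text{(upper)},\\
d_k^h=U\ \text{ for } h<1, & d_k^h=0\ \text{ for } h>N & \text{(lower)}.
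\end{array}
$$

Thus, over all integers $h$, the sequence $d_k^h$ is nondecreasing for an upper step and nonincreasing for a lower step. The *load* of step $k$ is

$$
g_k=\sum_{h=-\infty}^{\infty}g_k^h,\qquad\text{where}\quad g_k^h=\frac1s\,\lambda_k^hd_k^h .
$$

By (2.2), the levels outside $\{1,\dots,N\}$ contribute exactly $U\lambda_k^N$ to the load of an upper step and $U\lambda_k^1$ to that of a lower step. So all the loads are obtained from the same $N$ convex calls. Also by (2.2),

$$
U\lambda_k^N\le g_k\le U\lambda_k^0\quad\text{(upper)},\qquad
U\lambda_k^1\le g_k\le U\lambda_k^{N+1}\quad\text{(lower)}.\tag{2.3}
$$

EXAMPLE. Take one variable, one upper step $d(x)=x$, and $F(x)=M\max\{0,1-x/D\}$, where $M>0$ and $D\in\{1,\dots,U\}$. Violating the step saves at most $M$. The chain jumps from $0$ to $D$ at the first level $\sigma$ whose slope is below $M/D$. If $1<\sigma\le N$, the load is $D\lambda^{\sigma-1}+(U-D)\lambda^N$. The first term lies between $M$ and $qM$, and the second is small when $\sigma$ is far below $N$. Hence the load measures the saving, whatever the distance $D$ over which that saving is spread.

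## 3. A Comparison Theorem.

The interpretation of loads in the example survives when many steps interact. For $1\le t\le N$, let $D_t$ consist of the upper steps with $d_k^{t-L}\ge1$ and the lower steps with $d_k^{t+L}\ge1$. These are the steps of $S(\mathbf x^t)$ that stay violated at all levels within distance $L$ of $t$.

THEOREM 3.1. *For any heights, any level $1\le t\le N$ and any $\mathbf z\in X$,*
$$
F(\mathbf x^t)+q^{-2}g(D_t)\ \le\ F(\mathbf z)+g(S(\mathbf z)).
$$

The first part of the proof is modeled on Edmonds' greedy inequality [E] and its continuous form [Ba]. Here the argument is applied to $\Phi$, along a path of slopes.

PROOF. Write $S=S(\mathbf z)$. Define the partial loads
$$
p_k=\sum_{h\le t}g_k^h\quad\text{(upper)},\qquad p_k=\sum_{h\ge t}g_k^h\quad\text{(lower)}.
$$
We first show that
$$
F(\mathbf x^t)+\frac1q\sum_kp_k\ \le\ F(\mathbf z)+g(S).\tag{3.1}
$$

Let $R$ consist of the upper steps in $S$ and the lower steps not in $S$. Let $\boldsymbol\lambda(h,h')$ assign the slope $\lambda_k^h$ to each $k\in R$ and the slope $\lambda_k^{h'}$ to each $k\notin R$. We move from $\boldsymbol\lambda(t,t)=\boldsymbol\lambda^t$ to $\boldsymbol\lambda(N,t)$, and then to $\boldsymbol\lambda(N,1)$, one level at a time. Along this path the slopes of the steps in $S$ decrease, and all other slopes increase.

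*First leg.* Consider the move from $\boldsymbol\lambda(h-1,t)$ to $\boldsymbol\lambda(h,t)$, where $t<h\le N$. Let $\mathbf y$ be the least minimizer after the move. By Lemma 2.1, $\mathbf y\le\mathbf x^h$. Two kinds of steps change their slopes.

- An upper step in $S$ changes its slope by $-\lambda_k^h/s$, and $d_k(\mathbf y)\le d_k^h$. Its term in (2.1) is at least $-g_k^h$.
- A lower step not in $S$ changes its slope by $\lambda_k^h/(sq)$, and $d_k(\mathbf y)\ge d_k^h$. Its term is at least $g_k^h/q$.

*Second leg.* Consider the move from $\boldsymbol\lambda(N,h+1)$ to $\boldsymbol\lambda(N,h)$, where $1\le h<t$. Now the least minimizer $\mathbf y$ after the move satisfies $\mathbf y\ge\mathbf x^h$.

- A lower step in $S$ changes its slope by $-\lambda_k^h/s$, and $d_k(\mathbf y)\le d_k^h$. Its term is at least $-g_k^h$.
- An upper step not in $S$ changes its slope by $\lambda_k^h/(sq)$, and $d_k(\mathbf y)\ge d_k^h$. Its term is at least $g_k^h/q$.

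Let $r_k$ be the part of $g_k$ that comes from levels outside $\{1,\dots,N\}$. Adding (2.1) over all the moves yields
$$
\Phi(\boldsymbol\lambda(N,1))\ \ge\ \Phi(\boldsymbol\lambda^t)-\sum_{k\in S}(g_k-p_k-r_k)+\frac1q\sum_{k\notin S}(p_k-g_k^t).
$$
At the end of the path, each step in $S$ has slope $r_k/U$. All other steps have $d_k(\mathbf z)=0$. Hence
$$\Phi(\boldsymbol\lambda(N,1))\le F(\mathbf z)+\sum_{k\in S}r_k.$$
At the start of the path, $\Phi(\boldsymbol\lambda^t)=F(\mathbf x^t)+s\sum_kg_k^t$. Since $s\ge1/q$, these three relations give
$$
F(\mathbf z)+g(S)\ \ge\ F(\mathbf x^t)+\sum_{k\in S}p_k+\frac1q\sum_{k\notin S}p_k,
$$
which implies (3.1).

It remains to show that $p_k\ge g_k/q$ for $k\in D_t$. Let $k\in D_t$ be an upper step. Then $d_k^h\ge1$ for all $h\ge t-L$. By (2.2),
$$
g_k\ \ge\ \lambda_k^{t-L}=q^L\lambda_k^t\ \ge\ (s+1)U\lambda_k^t,
\qquad\text{while}\qquad g_k-p_k\le U\lambda_k^t .
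$$
Therefore $p_k\ge g_k\,s/(s+1)=g_k/q$. For a lower step, $d_k^h\ge1$ for all $h\le t+L$, and the same calculation applies with $\lambda_k^{t+L}$ in place of $\lambda_k^{t-L}$. □

## 4. A Reweighting Algorithm.

Two tasks remain. We must find heights for which every load is close to its charge, and then a level $t$ at which $S(\mathbf x^t)\setminus D_t$ has small total charge. The following procedure does both.

**Reweighting Algorithm**

*Step 0.* Set $\theta_k=-L$ for every $k$.

*Step 1.* Repeat the following round $N+2L$ times. Compute $\mathbf x^1,\dots,\mathbf x^N$ and all the loads. Then, simultaneously, add 1 to the height of every upper step with $g_k<\tau_k$ and of every lower step with $g_k>\tau_k$.

*Step 2.* Compute the chain for the final heights. Among $\mathbf x^L,\mathbf x^{2L},\dots,\mathbf x^{JL}$, return a solution that is best for (Step).

The algorithm makes $N(N+2L+1)=O(N^2)$ convex calls. Its update rule is in the spirit of the auction algorithm [Be] and of proportional allocation for bipartite matching [AZM].

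4.1. *Convergence of the Loads.* A round may change the solution $\mathbf x^h$ at a given level drastically. The loads change very little, because the chain as a whole shifts by at most one level.

LEMMA 4.1. *Suppose that the heights of an arbitrary set of steps are raised by 1. Then the new loads $g'_k$ satisfy*
$$
\begin{array}{c|cc}
 & k\text{ raised} & k\text{ not raised}\\ \hline
k\text{ upper} & g_k\le g'_k\le qg_k & g_k/q\le g'_k\le g_k\\
k\text{ lower} & g_k/q\le g'_k\le g_k & g_k\le g'_k\le qg_k
\end{array}
$$

PROOF. The new slope of step $k$ at level $h$ is $\lambda_k^{h-1}$ if $k$ is raised, and $\lambda_k^h$ otherwise. By Lemma 2.1, the new solution at level $h$ is at most $\mathbf x^h$, and for $h\ge2$ it is at least $\mathbf x^{h-1}$. Hence the new violation $\tilde d_k^h$ lies between $d_k^{h-1}$ and $d_k^h$. This also holds for $h=1$, since $d_k^0$ is the extreme value $0$ or $U$. It holds outside $\{1,\dots,N\}$ because there $\tilde d_k^h=d_k^h$.

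The sum $\frac1s\sum_h\lambda_k^hd_k^{h-1}$ equals $g_k/q$ for an upper step and $qg_k$ for a lower step. So $\frac1s\sum_h\lambda_k^h\tilde d_k^h$ lies in $[g_k/q,\,g_k]$ for an upper step and in $[g_k,\,qg_k]$ for a lower step. If $k$ is not raised, this sum is $g'_k$. If $k$ is raised, then $g'_k$ is this sum multiplied by $q$ for an upper step, and divided by $q$ for a lower step. □

LEMMA 4.2. *For the final heights, $q^3b_k\le g_k\le q^5b_k$ for every step $k$.*

PROOF. Call $k$ *settled* if $\tau_k/q\le g_k\le q\tau_k$. By Lemma 4.1 and the update rule, a round changes a load by a factor of at most $q$. A load below $\tau_k$ cannot decrease, and a load above $\tau_k$ cannot increase. Thus a settled step remains settled, and a load cannot cross $\tau_k$ unless its step is settled.

An upper step starts with $g_k\le\tau_kUq^{-L}\le\tau_k$, by (2.3). If it never became settled, its load would stay below $\tau_k/q$, and it would be raised in every round. Its final height would be $N+L$. Then (2.3) would give $g_k\ge\tau_kUq^L\ge\tau_k$, a contradiction.

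A lower step starts with $g_k\ge\tau_kUq^{L+1}\ge\tau_k$. If it never became settled, its load would stay above $q\tau_k$, and it too would reach height $N+L$. Then (2.3) would give $g_k\le\tau_kUq^{1-L}\le\tau_k$, again a contradiction. □

4.2. *Choice of a Level.* We now use a region growing argument of the kind familiar from graph partitioning [LR]. Let $B=\sum_kb_k/\min_kb_k$.

THEOREM 4.3. *Let $\mathbf x$ be the output of the Reweighting Algorithm, and let $\mathrm{OPT}$ be the optimal value of* (Step).

(a) *If $J=2s+2$, then $F(\mathbf x)+b(S(\mathbf x))-F_{\min}\le q^6(\mathrm{OPT}-F_{\min})$.*

(b) *If $J\ge2s\log B+3$, then $F(\mathbf x)+b(S(\mathbf x))\le F(\mathbf z)+q^5b(S(\mathbf z))$ for all $\mathbf z\in X$.*

PROOF. In the final chain, let $P_i$ and $Q_i$ be the total charges of the upper and of the lower steps violated by $\mathbf x^{iL}$, for $1\le i\le J$. Put $P_0=Q_{J+1}=0$. The sequence $P_i$ is nondecreasing and $Q_i$ is nonincreasing. The cost of $\mathbf x^{iL}$ is $F(\mathbf x^{iL})+P_i+Q_i$, and $b(D_{iL})=P_{i-1}+Q_{i+1}$. Theorem 3.1 and Lemma 4.2 therefore give
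$$
F(\mathbf x^{iL})+q(P_{i-1}+Q_{i+1})\ \le\ F(\mathbf z)+q^5b(S(\mathbf z))\tag{4.1}
$$
for all $1\le i\le J$ and all $\mathbf z\in X$.

(a) Adding a constant to $F$ does not affect the algorithm, so assume $F_{\min}=0$. For an optimal $\mathbf z$, the right side of (4.1) is at most $\Gamma=q^5\,\mathrm{OPT}$. The cases $i=J$ and $i=1$ show that $P_{J-1}\le\Gamma$ and $Q_2\le\Gamma$. Consequently
$$
\sum_{i=2}^{J-1}\big[(P_i-P_{i-1})+(Q_i-Q_{i+1})\big]\le2\Gamma .
$$
The sum has $2s$ terms, so one of them is at most $\Gamma/s$. By (4.1), the corresponding solution costs at most $\Gamma+\Gamma/s=q^6\,\mathrm{OPT}$.

(b) At the first index with $P_i>qP_{i-1}$ we have $P_i\ge\min_kb_k$. Each further such index multiplies $P_i$ by more than $q$. Since $q^s\ge2$, there are at most $1+s\log B$ such indices. Likewise there are at most $1+s\log B$ indices with $Q_i>qQ_{i+1}$. So some $i\le J$ satisfies $P_i+Q_i\le q(P_{i-1}+Q_{i+1})$, and (4.1) proves the claim. □

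4.3. *Split Costs.* Rounding the monotone parts to step functions gives the main theorem.

THEOREM 4.4. *Suppose that all the $w_j$ in* (P) *are split, and let $0<\varepsilon\le1$. There are deterministic algorithms that find $\mathbf x\in X$ with*

(a) *$f(\mathbf x)-f^*\le\varepsilon(f^*-F_{\min})$, using $O(\varepsilon^{-4}\log^2(U/\varepsilon))$ convex calls;*

(b) *$f(\mathbf x)\le F(\mathbf z)+(1+\varepsilon)W(\mathbf z)$ for all $\mathbf z\in X$, using $O(\varepsilon^{-4}\log^2(U/\varepsilon)\log^2(nC))$ convex calls.*

*The remaining work is $n\cdot\operatorname{poly}(1/\varepsilon,\log(nUC))$.*

PROOF. Subtract constants so that $w_j^+(0)=w_j^-(U)=0$. These constants are nonnegative, so each guarantee for the new instance implies the same guarantee for the original one. Take $s=\lceil14/\varepsilon\rceil$, so that $q^7\le e^{7/s}\le1+\varepsilon$.

For $w=w_j^+$, let $y_0=0$. As long as it exists, let $y_{i+1}$ be the least $y$ with $w(y)>q\,w(y_i)$. There are at most $1+s\log C$ such points after $y_0$, and each is found by binary search. For each $i\ge1$ create the upper step $\max\{0,x_j-(y_i-1)\}$, with charge $q(w(y_i)-w(y_{i-1}))$. If $y_i$ is the last of these points not exceeding $x_j$, the violated steps have total charge $q\,w(y_i)$. This lies between $w(x_j)$ and $q\,w(x_j)$.

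Treat $w_j^-$ symmetrically, using lower steps. Then
$$
W(\mathbf x)\le b(S(\mathbf x))\le q\,W(\mathbf x)\qquad\text{for all }\mathbf x\in X .
$$
If no step was created, one convex call solves the problem. Otherwise every charge is at least $q$, and so $B\le2nC$.

Apply Theorem 4.3 with $J=2s+2$ for (a), and with $J=2s\lceil\log(2nC)\rceil+3$ for (b). The rounding turns the factors $q^6$ and $q^5$ into $q^7$ and $q^6$. The number of calls is $O(J^2L^2)$, as stated.

There are $O(ns\log C)$ steps. Every slope is an integer of size at most $C$ times a power of $q$ whose exponent has absolute value $O(N)$. All slopes and loads can therefore be stored exactly, over a common denominator, with $O(N\log s+\log(UC))$ bits. This gives the bound on the remaining work. □

REMARK 4.1. Suppose that $F$ is integer valued and that some optimal solution $\mathbf z$ has $W(\mathbf z)\le W_0$, where $W_0$ is known. Part (b) with $\varepsilon=1/(W_0+1)$ then returns an exact optimum. The number of calls is polynomial in $W_0$ and polylogarithmic in $U$.

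REMARK 4.2. Up to an additive constant, any function $w_j$ is the sum of its total increase on $[0,y]$ and its total decrease on $[y,U]$. These two parts can be evaluated when the turning points of $w_j$ are known. For such integer valued costs, part (b) gives additive error at most $\varepsilon$ times the sum of the total variations of the $w_j$.

## 5. A New Algorithm for the Nonlinear Dual.

The feasible set of (Dual) is closed under $\wedge$ and $\vee$, and a convex function of $x_i-x_j$ is submodular. Thus Theorem 4.4 applies, with the monotone parts of $w_j$ extended by constants beyond $u_j$.

A convex call is an instance of (Convex Dual) with the original graph and arc costs. To obtain its least minimizer, clear the denominators, multiply the objective by $nU+1$, and add $\sum_jx_j$. Any exact algorithm for (Convex Dual) can then be used.

To apply a minimum cost flow algorithm we need the following lemma. Restricting step lengths to powers of two is a known device (see, e.g., [EHK]), and we include the proof for completeness.

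LEMMA 5.1. *An instance of* (Convex Dual) *whose functions take integer values bounded by $C'$ in absolute value is solved by finding optimal potentials for $O(\log((n+m)C'))$ minimum cost flow problems, each with $O((n+m)\log U)$ arcs.*

PROOF. One shortest path computation gives a feasible integer solution $\mathbf x$. Each term of the objective is a convex function $\phi$ of a quantity $y$, equal to $x_j$ or to $x_i-x_j$. The bounds and constraints confine each such $y$ to an interval $I$ of length at most $2U$. Let $y_0$ be the current value of $y$.

Interpolate $\phi$ linearly between those of the points $y_0,\ y_0\pm1,\ y_0\pm2,\ y_0\pm4,\dots$ that lie in $I$, and restrict $y$ to their convex hull. The interpolant $\tilde\phi$ is convex and is at least $\phi$ at integer points. Minimizing the sum of the interpolants is the dual of a minimum cost flow problem of the stated size [AMO]. All breakpoints are integers, so this linear program has an integer optimal solution $\mathbf x'$.

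Let $\mathbf x^*$ be optimal for the convex instance, and let $y_0+\Delta$ be the value of $y$ at $\mathbf x^*$. If $\Delta\ne0$, let $\Delta'$ have the sign of $\Delta$, with $|\Delta'|$ the largest power of two not exceeding $|\Delta|$. Then $y_0+\Delta'\in I$ and $|\Delta'|>|\Delta|/2$. The convexity of $\tilde\phi$ and then of $\phi$ gives
$$
\tilde\phi\Big(y_0+\frac\Delta2\Big)-\phi(y_0)\ \le\ \frac{\Delta}{2\Delta'}\big(\phi(y_0+\Delta')-\phi(y_0)\big)\ \le\ \frac12\big(\phi(y_0+\Delta)-\phi(y_0)\big).
$$
Thus $(\mathbf x+\mathbf x^*)/2$ is feasible for the linear program, with value at most the average of the costs of $\mathbf x$ and $\mathbf x^*$. Replacing $\mathbf x$ by $\mathbf x'$ therefore at least halves the optimality gap. The gap is an integer, initially at most $2(n+m)C'$. □

THEOREM 5.2. *For* (Dual) *with split costs $w_j$, each guarantee of Theorem 4.4 is attained by a randomized algorithm in expected time*
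$$(n+m)^{1+o(1)}\operatorname{poly}(1/\varepsilon,\log U,\log C).$$
*In particular, this time suffices for a $(1+\varepsilon)$-approximation when all costs are nonnegative and the $w_j$ are quasiconvex with known minimizers.*

PROOF. A minimum cost flow problem with $M$ arcs and $\beta$-bit integer data is solved with high probability in time $M^{1+o(1)}\operatorname{poly}(\beta)$ [CKL]. Integer optimal potentials are shortest path distances in the residual network. They are found within the same bound by the algorithm of [BNW] for negative arc lengths. The potentials certify optimality, so an unsuccessful run can be detected and repeated.

Use Lemma 5.1 for each convex call of Theorem 4.4. The interpolation introduces only denominators that are powers of two of size at most $2U$. The number of flow problems and the bit lengths of their data are thus polynomial in $1/\varepsilon$ and $\log((n+m)UC)$. □

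The reduction also gives deterministic algorithms whose only network routine is a minimum cut.

COROLLARY 5.3. *For* (Dual) *with split costs, guarantee* (a) *is attained with $O(\varepsilon^{-4}\log^2(U/\varepsilon)\log U)$ minimum cuts in graphs with $O(n^2)$ nodes. Guarantee* (b) *requires an additional factor $O(\log^2(nC))$ in the number of cuts.*

*Suppose moreover that $e_{ij}(y)=\alpha_{ij}\max\{0,y\}$ with $\alpha_{ij}\ge0$, and that each $c_{ij}$ is either $0$ or at least $U$. Then graphs with $O(n)$ nodes and $O(n+m)$ arcs suffice.*

PROOF. The algorithm of [AHO1, Section 3] solves (Convex Dual) with $O(\log U)$ minimum cuts in graphs with $O(n^2)$ nodes. In the special case, the threshold theorem of [H] allows one cut in a graph of the original size to halve the ranges of all the variables at once; see also [DS]. Hence $O(\log U)$ such cuts implement a convex call. □

The special case includes total variation restoration and isotonic regression with quasiconvex losses.

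REMARK 5.1. Some nonseparable costs are covered as well. For $\alpha_j\ge0$ and $b\ge0$,
$$
\min\Big\{b,\sum_j\alpha_jx_j\Big\}=\min_{0\le y\le U}\Big\{b\cdot[y>0]+\sum_j\alpha_j\max\{0,x_j-y\}\Big\},
$$
where $[\,\cdot\,]$ denotes an indicator. So a concave, nondecreasing, piecewise linear function of a nonnegative linear form can be modeled in (Dual) with one new variable per breakpoint.

## 6. Two Limitations.

The running time cannot be polylogarithmic in both $U$ and $1/\varepsilon$ when the costs are given by oracles.

PROPOSITION 6.1. *If $\varepsilon<1/(2U)$, a deterministic $(1+\varepsilon)$-approximation algorithm for* (Dual) *needs at least $U$ evaluations in the worst case. This holds even for one variable, nonnegative costs and a nondecreasing $w_1$.*

PROOF. Take $v_1(x)=2(U-x)$ and $w_1(x)=2x+1-[x=p]$, with $p\in\{0,\dots,U\}$ unknown. The objective is $2U$ at $p$ and $2U+1$ elsewhere, so the algorithm must return $p$. After fewer than $U$ evaluations that miss $p$, at least two values of $p$ are still possible. □

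The second limitation concerns explicitly given costs with two valleys.

PROPOSITION 6.2. *Let $H$ be a simple directed graph with $\nu\ge2$ nodes and nonnegative integer lengths, and let $M\ge1$ be an integer. In $O(\nu^2)$ operations one can construct a feasible instance of* (Dual) *whose optimum is zero if and only if the diameter of $H$ is at least $M$. The instance has $n+m=O(\nu^2)$, $U\le\nu^2M$ and no convex costs, and each nonzero $w_j$ is the indicator of an interval.*

PROOF. List the ordered pairs of distinct nodes as $(a_1,b_1),\dots,(a_r,b_r)$, and put $U=rM$. Use a variable $x_a$ for each node $a$, and further variables $y_1,\dots,y_{r+1}$, all with range $\{0,\dots,U\}$. For each arc $(a,b)$ of length $\ell_{ab}$, require $x_a-x_b\le\ell_{ab}$. For $i=1,\dots,r$, require
$$
y_i-x_{a_i}\le U-iM,\qquad x_{b_i}-y_{i+1}\le(i-1)M .
$$
The zero vector is feasible. The objective is
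$$[y_1<U]+\sum_{i=2}^r[0<y_i<U]+[y_{r+1}>0].$$

A solution of cost zero has $y_p=U$ and $y_{p+1}=0$ for some $p$. Then $\operatorname{dist}(a_p,b_p)\ge x_{a_p}-x_{b_p}\ge M$.

Conversely, suppose that $\operatorname{dist}(a_p,b_p)\ge M$. Set $y_i=U$ for $i\le p$, set $y_i=0$ for $i>p$, and let
$$x_a=\max\{(p-1)M,\ pM-\operatorname{dist}(a_p,a)\}.$$
The arc constraints hold by the triangle inequality. We have $x_{a_i}\ge iM$ for $i\le p$, and $x_{b_i}\le(i-1)M$ for $i\ge p$. The remaining constraints follow from the bounds on the variables. This solution has cost zero. □

An algorithm with any finite approximation ratio decides whether the optimum is zero. If it ran on these instances in time $(n+m)^{1+o(1)}\operatorname{poly}(\log U)$, binary search on $M$ would compute the diameter in time $\nu^{2+o(1)}$ for polynomially bounded lengths.

The same consequence would follow from an equally fast *exact* algorithm for split step costs, because $[0<y<U]=[y>0]+[y<U]-1$. Whether (Step) can be solved exactly with a number of convex calls nearly linear in the number of steps is a question we leave open.
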